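# The Exact Price of Informed Contamination for Prediction-Set Length

Claude

*Autonomous unpublished manuscript*

## Abstract

The available finite-sample analysis of conformal interval length under training contamination assumes a stable learner and outliers that are independent of the clean data. We determine what is achievable when both assumptions are dropped. Suppose a learner attains coverage $1-\alpha$ with sets of length $\ell$ from $m$ clean observations. Each observation is replaced with probability $\delta$ by an adversary who sees the sample but not the test point. Over all procedures, with unlimited data and computation, the worst-case minimax expected length is exactly $(1-\delta)^{-m}\ell$ in the limit of vanishing coverage loss. Under ordinary Huber contamination, length $(e-1)\ell$ suffices at a coverage loss of $O(\delta)$. If $n_2$ calibration points are hidden from the adversary and coverage may drop by a small $\epsilon\gg\delta$, the minimax inflation factor is asymptotically $(e^\eta-1)/\eta$, where $\eta=\delta m/(\epsilon n_2)$. Nearly exponential inflation already occurs for regularized median regression in a well-specified linear model. Finally, for every learner and every distribution, a black-box method that is valid against such an adversary, and makes far fewer than $(1-\delta)^{-m}$ fits on $m$ or more points each, gains essentially nothing from the covariates, even on clean data.

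## 1 Introduction

Prediction sets are useful when they are both valid and short. *Conformal prediction* supplies validity for an arbitrary learner (Vovk et al., 2005), and a good learner then supplies short sets (Lei et al., 2018). For contaminated data, one would like a method that preserves both properties without restricting the learner.

Zhang, Zhang and He (2026) study this question for split conformal prediction, with Huber contamination at level $\delta_1$ in training and $\delta_2$ in calibration. Apart from sampling error, they bound the change in length by a multiple of $L\delta_1+\delta_2/r_0$. Here $L$ is a uniform replacement-stability constant and $r_0$ is a lower bound on the score density. Their lower bound concerns the split architecture on a location submodel.

That analysis uses two assumptions. The learner must be stable on all datasets, and the training outliers must be independent of the calibration data. The second assumption is the reason training contamination leaves coverage intact. It fails when data are public before they are poisoned, and one training point can then reduce coverage to zero (Example 3.1).

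We remove both assumptions and optimize over all procedures. We call contamination *informed* when the outliers may depend on the clean sample. Our contributions are the following.

- **The exact minimax inflation.** For a learner that uses $m$ clean points, informed contamination at level $\delta$ multiplies the length by $(1-\delta)^{-m}$ in the worst case. The constant is exact, and more data do not reduce it (Theorem 4.1).

- **The exact value of hidden calibration data.** With $n_2$ hidden points and coverage slack $\epsilon$, the factor is asymptotically $(e^\eta-1)/\eta$, where $\eta=\delta m/(\epsilon n_2)$ (Theorem 4.2). The hidden sample must therefore grow in proportion to the number of outliers in a training set.

- **Lower bounds in linear regression.** Inflation of order $\exp(c\,\delta m/\log(\delta m))$ is unavoidable relative to the regularized median regression used by Zhang et al. For $L$-stable learners, their term $L\delta$ is necessary for all procedures once it exceeds the noise level (Theorem 4.3).

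- **A barrier for every learner and every distribution.** A black-box method with assumption-free coverage under informed contamination must train on small subsamples, refit exponentially often, or do no better than ignoring the covariates (Theorem 4.4). Exponentially many refits do suffice (Proposition 4.2).

## 2 Related Work

**Conformal prediction under contamination.** Barber et al. (2023), Clarkson et al. (2024) and Zargarbashi et al. (2024) study coverage when calibration data are corrupted. Scholten and Günnemann (2025) certify prediction sets against training poisoning by partitioning and voting, following Levine and Feizi (2021). The chance $(1-\delta)^m$ that a subsample is clean also underlies the bagging certificates of Jia et al. (2021). Wang et al. (2022) conjecture, and prove in special cases, that a task needing $m$ clean points tolerates a poisoned fraction of order $1/m$ only. Their attacker targets a known test input. Ours does not see the test input, and we determine the best possible length for all $\delta$ and $m$.

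**Adaptive and oblivious adversaries.** Informed contamination is often called adaptive additive contamination. We use the Bernoulli formulation of Chaudhuri et al. (2025). Against oblivious contamination, a learner can be protected by fitting many subsets and validating (Hopkins et al., 2022; Ben-David et al., 2023). Canonne et al. (2023) separate the two kinds of adversary polynomially in mean testing.

The closest result is due to Lechner et al. (2025), who construct a learnable class of distributions that is not robustly learnable under adaptive insertions. Their separation is qualitative and concerns density estimation. We obtain exact minimax values for prediction, the transition between the two models, and a separation in linear regression. On finite domains, subsampling makes the adversaries equivalent at a sample size polynomial in the original one and in the log domain size (Blanc et al., 2022; Blanc and Valiant, 2024). Accordingly, the covariates in our lower bounds become richer as the sample grows.

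**Borrowed tools.** The upper bounds adapt randomized voting (Gasparin and Ramdas, 2024), exponential weights (Freund and Schapire, 1997), and a min–max device from differential privacy (Fang et al., 2022; Linder et al., 2025). The lower bounds use the secret-sharing scheme of Ito et al. (1987) and the strong-converse argument of Wolfowitz (1957). Rare observations that reveal the model also appear in Lechner et al. (2025). Theorem 4.4 is in the spirit of the black-box hardness results of Kim and Barber (2023).

## 3 Preliminaries and Setups

### 3.1 Learners and the Clean Benchmark

Observations are pairs $Z=(X,Y)\in\mathcal X\times\mathbb R$. Unless specified otherwise, $\mathcal X$ is an uncountable standard Borel space, such as $\mathbb R^d$. All maps are measurable, $\operatorname{Leb}$ is Lebesgue measure, and $[n]=\{1,\dots,n\}$.

A *learner of size $m$ and length $\ell$* maps a dataset $\mathcal D$ of $m$ observations and a covariate $x$ to a set $A(x;\mathcal D)\subseteq\mathbb R$ of measure at most $\ell$. It is an *interval learner* if $A(x;\mathcal D)=[\mu(x;\mathcal D)\pm\ell/2]$ for a predictor $\mu$, as with absolute-residual scores.

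Fix $\alpha\in(0,1)$. Let $\mathcal P(A)$ be the set of laws $P_0$ for which
$$
\mathbb P\{Y_{\rm new}\in A(X_{\rm new};\mathcal D)\}\ge1-\alpha,\qquad(\mathcal D,Z_{\rm new})\sim P_0^{m+1}.
$$
A predictor is *$L$-uniformly replacement stable* if replacing $k$ of its $m$ training points changes it by at most $Lk/m$ in supremum norm.

### 3.2 Training and Calibration Contamination

Draw $\mathcal D_0\sim P_0^{n_1}$. Independently, form $\mathcal K\subseteq[n_1]$ by including each index independently with probability $\delta_1\in(0,1)$, and put $K=|\mathcal K|$. The observed sample $\mathcal D_1$ agrees with $\mathcal D_0$ outside $\mathcal K$.

**Definition 3.1 (Informed contamination).** The entries of $\mathcal D_1$ indexed by $\mathcal K$ are drawn from an arbitrary conditional distribution given $(\mathcal D_0,\mathcal K)$. This distribution may depend on $P_0$.

A *hidden calibration sample* $\mathcal D_2\sim P_2^{n_2}$ is independent of the above. Here $P_2=(1-\delta_2)P_0+\delta_2Q_2$, with $\delta_2\in[0,1)$ and $Q_2$ arbitrary. The test point $Z_{\rm new}\sim P_0$ is independent of everything else.

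The model of Zhang et al. is the special case of i.i.d. replacements. A procedure may split $\mathcal D_1$ in any way, so $n_2=0$ covers split conformal prediction with a visible calibration set.

**Example 3.1 (One point destroys coverage).** Consider the $\ell_2$-regularized quantile regression of Zhang et al., which minimizes
$$
\frac1m\sum_{i=1}^m\rho_\tau(Y_i-\omega^\top X_i)+\frac\lambda2\|\omega\|_2^2,\qquad \rho_\tau(u)=u(\tau-\mathbf 1\{u<0\}).\tag{1}
$$
Suppose the training and calibration covariates are jointly linearly independent, and let $\omega^\star$ interpolate all the data. Replace one point by $x=m\lambda\omega^\star/\tau$, $y=x^\top\omega^\star+1$. Under any split that puts this point in training, zero is a subgradient of (1) at $\omega^\star$, so the fit is $\omega^\star$. All calibration residuals vanish. Any finite conformal interval is then a single point, whose coverage is zero if $Y$ given $X$ is continuous.

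**Definition 3.2 (Minimax inflation).** For $\epsilon\in(0,1-\alpha)$, let
$$
\Lambda(n_1,n_2):=\sup_{A}\ \inf_{\widehat C}\ \sup\ \frac{\mathbb E\operatorname{Leb}(\widehat C(X_{\rm new}))}{\ell}.
$$
The outer supremum is over learners of size $m$ and any length $\ell>0$ with $\mathcal P(A)\ne\emptyset$. The inner supremum is over $P_0\in\mathcal P(A)$ and all contaminations. The infimum is over randomized procedures based on $(\mathcal D_1,\mathcal D_2)$ that have coverage at least $1-\alpha-\epsilon$ in all of these cases.

The procedure knows $A$, $\ell$ and the contamination levels. It need not be conformal or use $A$ at all. Throughout, we write
$$
H:=m\log\frac1{1-\delta_1},\qquad p_K:=\binom{n_1-K}{m}\Big/\binom{n_1}{m},\qquad \psi(\eta):=\frac{e^\eta-1}{\eta}.
$$

## 4 Robustness Analysis Under Informed Contamination

### 4.1 The Exact Minimax Inflation

We begin with the case in which the adversary sees all the data.

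**Theorem 4.1 (Exact inflation).** Fix $m\ge1$, $\delta_1\in(0,1)$ and $\epsilon\in(0,1-\alpha)$.

(i) For every $n_1$,
$$
\Lambda(n_1,0)\ \ge\ \frac{1-\alpha-\epsilon}{1-\alpha}\,(1-\delta_1)^{-m},
$$
and $\Lambda(n_1,0)$ converges to the right-hand side as $n_1\to\infty$.

(ii) If only interval learners are allowed, the inflation is still at least $\alpha(1-\alpha-\epsilon)^2(1-\delta_1)^{-m}$ for every $n_1$.

The upper bound votes over all $m$-subsets and never checks a fit against held-out data. The theorem says that, in the worst case, such checks cannot improve even the constant. The adversaries in both lower bounds leave every response unchanged.

### 4.2 The Exact Value of a Hidden Calibration Sample

Hidden points can be used to weight the vote.

**Proposition 4.1 (Weighted vote).** Let $n_1\ge m$ and $\eta>0$. For every learner $A$ there is a procedure whose expected length is at most $\psi(\eta)\ell$ for all data and all $x$. For every $P_0\in\mathcal P(A)$ and every contamination, its coverage is at least
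$$
1-\alpha-\frac1{1-\delta_2}\left(\delta_2+\mathbb E\min\Big\{1,\frac{\log(1/p_K)}{\eta(n_2+1)}\Big\}\right).
$$

Under ordinary Huber contamination, any held-out part of the sample is hidden. This gives the following contrast with Theorem 4.1.

**Corollary 4.1 (Huber contamination).** Given $3m$ i.i.d. observations from $(1-\delta)P_0+\delta Q$ with $P_0\in\mathcal P(A)$, one can attain expected length at most $(e-1)\ell$ and coverage at least $1-\alpha-9\delta/(1-\delta)$.

The function $\psi$ cannot be improved at any point.

**Theorem 4.2 (Exact transition).** Fix $\alpha$. Consider a sequence of problems with
$$
H\to\infty,\qquad\epsilon\to0,\qquad\delta_1+\delta_2=o(\epsilon),\qquad\frac{H}{\epsilon n_2}\to\eta\in(0,\infty).
$$
Then
$$
\inf_{n_1}\Lambda(n_1,n_2)\ \longrightarrow\ \frac{e^\eta-1}{\eta}.
$$

For illustration, take $m=5000$, $\delta_1=0.01$, $\alpha=0.1$ and $\epsilon=0.05$. Without hidden data, the factor in Theorem 4.1 exceeds $10^{21}$. With $1000$ clean hidden points and large $n_1$, Proposition 4.1 gives a factor below $1.73$.

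### 4.3 Lower Bounds on a Linear Submodel

The extremal learners above are built for the purpose. The next theorem shows that the phenomenon also occurs for a standard learner. Let $z$ be the $(1-\alpha/8)$-quantile of $N(0,1)$.

**Theorem 4.3 (Linear regression).** Let $\alpha<1/2$, $\delta_1\le\alpha/5$ and $n_2=0$, and let $r\ge1$ be an integer. Consider either of two cases.

(a) The predictor $\mu$ is (1) with $\tau=1/2$ and $\lambda=2^{-r-2}/m$, where $m\ge(r/\delta_1)\log(4r/\alpha)$.

(b) The predictor $\mu$ is a suitable $L$-uniformly replacement stable predictor with $L=2^{r+3}/\delta_1$, and $m\ge m_0(r,\delta_1,\alpha)$.

For every $n_1$ there are a dimension $d$ and a finite family of models
$$
Y=\langle\omega,X\rangle+\xi,\qquad X\in\{0,\pm1\}^d,\qquad\xi\sim N(0,1)\text{ independent of }X,
$$
with the following properties. The interval $[\mu\pm z]$, trained on $m$ clean points, has coverage at least $1-\alpha$ in each model. Any procedure with coverage at least $1/2$ over the family under informed contamination has worst-case expected length at least $2^{r-2}$.

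In case (a), for fixed $\alpha$ and large $\delta_1m$, we may take $r\asymp\delta_1m/\log(\delta_1m)$.

In case (b), the lower bound equals $L\delta_1/32$. Conversely, widening the interval of any $L$-stable predictor by $2L\delta_1$ on each side preserves its clean coverage up to $e^{-\delta_1m/3}$, by Chernoff's bound. Thus the minimax length for $L$-stable learners has order $1+L\delta_1$ in this setting. Here $L$ is the algorithmic constant itself, and no architecture is imposed.

### 4.4 Assumption-Free Coverage

So far, coverage was required only where the learner is accurate. Conformal methods promise coverage for every learner and every distribution. Under this stronger requirement, a barrier appears at every instance.

#### 4.4.1 A Barrier for Black-Box Wrappers

Let $n=n_1$ and $n_2=0$, and give the test point index $n+1$. An *algorithm* $\mu$ maps a dataset of any size, together with an auxiliary parameter such as a seed or a quantile level, to a function on $\mathcal X$.

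A *wrapper* sees $Y_1,\dots,Y_n$ and reaches the covariates only through the algorithm. It selects index sets $I_1,\dots,I_T\subseteq[n+1]$, possibly adaptively and at random. For each $I_t$, it may train on the covariates in $I_t$ with any responses and parameters, and read the fitted values at $X_1,\dots,X_{n+1}$. It then outputs a set $\widehat C$. Split and full conformal prediction, conformalized quantile regression, jackknife+ and CV+ are wrappers.

**Theorem 4.4 (Hardness at every instance).** Let $\mathcal K\subseteq[n]$ be any fixed or random set, independent of the data and of the wrapper's randomness. Suppose a wrapper has coverage at least $1-\alpha$ for every algorithm, every $P_0$ and every informed replacement of the points in $\mathcal K$. Run it with any algorithm $\mu$ on **clean** i.i.d. data from any law $P$, and put
$$
\beta:=\mathbb P\{I_t\cap\mathcal K=\emptyset\text{ for some }t\}.
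$$
Then an independent draw $Y'$ from the response marginal $P_Y$ satisfies $\mathbb P(Y'\in\widehat C)\ge1-\alpha-\beta$. Consequently,
$$
\mathbb E\operatorname{Leb}(\widehat C)\ \ge\ \inf\Big\{\int\phi(y)\,dy:\ 0\le\phi\le1,\ \int\phi\,dP_Y\ge1-\alpha-\beta\Big\}.
$$

The right-hand side is the optimal length at level $1-\alpha-\beta$ for a method that ignores the covariates.

Under Bernoulli replacement, a wrapper using at most $T$ training sets, each with at least $m$ sample points, has $\beta\le T(1-\delta_1)^m$. With polynomially many fits, $\beta$ is therefore negligible unless some fit uses only $O(\log n/\delta_1)$ points, as in partition-and-vote defenses.

For full conformal prediction, or split conformal prediction with a fixed split, one replaced point gives $\beta=0$. For jackknife+, or CV+ with fixed folds, two points do. No change of quantile level or other post-processing of those fits avoids the bound.

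#### 4.4.2 A Valid Wrapper with Exponentially Many Fits

Suppose at most $k$ of the $n$ points are replaced, with positions and values depending arbitrarily on the clean sample. Use the first $m>4k$ points for training and the other $n'$ for calibration. Put $r_\alpha=\lceil(n'+1)(1-\alpha)\rceil$, and assume $r_\alpha+2k\le n'$. For a training set $\mathcal D$ and $0\le j\le4k$, define
$$
G_j(x,y;\mathcal D):=\min_{S\subseteq[m],\,|S|\ge m-j}\ \ \max_{I\subseteq S,\,|I|\ge m-4k}|y-\mu(x;\mathcal D_I)|.
$$
Let $\mathcal T_1$ and $\mathcal T_0$ be the observed and clean training sets. Let $\widehat q$ be the $(r_\alpha+k)$-th smallest observed calibration value of $G_k(\cdot;\mathcal T_1)$, and set
$$
\widehat C(x):=\{y:G_{3k}(x,y;\mathcal T_1)\le\widehat q\}.
$$

**Proposition 4.2 (Validity without stability).** For every algorithm and every $P_0$, this set has coverage at least $1-\alpha$. Moreover,
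$$
\sup_x\operatorname{Leb}(\widehat C(x))\le2R_{(r_\alpha+2k)}+4\Delta,\qquad
\Delta:=\max_{|I|\ge m-4k}\|\mu(\cdot;\mathcal T_{0,I})-\mu(\cdot;\mathcal T_0)\|_\infty,
$$
where $R_{(i)}$ are the ordered absolute residuals of the clean fit on the clean calibration data.

This wrapper uses at most $(em/(4k))^{4k}$ fits. Its length bound depends only on deletions from the realized clean sample.

## 5 Conclusion and Future Work

For arbitrary learners, informed contamination multiplies the minimax length by $(1-\delta)^{-m}$. Hidden calibration data reduce this factor along the curve $(e^\eta-1)/\eta$. A black-box method needs on the order of $(1-\delta)^{-m}$ fits of size $m$ before those fits can shorten a set with assumption-free coverage.

The exact constants are for set-valued learners. For interval learners, Theorem 4.1 leaves a factor depending on $\alpha$ and $\epsilon$. It also remains to find the sharp inflation when observations have bounded description length.

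## References

- R. F. Barber, E. Candès, A. Ramdas, R. Tibshirani (2023). Conformal prediction beyond exchangeability. *Ann. Statist.*
- S. Ben-David, A. Bie, G. Kamath, T. Lechner (2023). Distribution learnability and robustness. *NeurIPS*.
- G. Blanc, J. Lange, A. Malik, L.-Y. Tan (2022). On the power of adaptivity in statistical adversaries. *COLT*.
- G. Blanc, G. Valiant (2024). Adaptive and oblivious statistical adversaries are equivalent. arXiv:2410.13548.
- C. Canonne, S. Hopkins, J. Li, A. Liu, S. Narayanan (2023). The full landscape of robust mean testing. *FOCS*.
- S. Chaudhuri, J. Li, T. Courtade (2025). Robust estimation under heterogeneous corruption rates. arXiv:2508.15051.
- J. Clarkson, W. Xu, M. Cucuringu, Y. Swan, G. Reinert (2024). Split conformal prediction under data contamination. arXiv:2407.07700.
- J. Fang, W. Dong, K. Yi (2022). Shifted inverse: a general mechanism for monotonic functions under user differential privacy. *CCS*.
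- Y. Freund, R. Schapire (1997). A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*.
- M. Gasparin, A. Ramdas (2024). Merging uncertainty sets via majority vote. arXiv:2401.09379.
- M. Hopkins, D. Kane, S. Lovett, G. Mahajan (2022). Realizable learning is all you need. *COLT*.
- M. Ito, A. Saito, T. Nishizeki (1987). Secret sharing scheme realizing general access structure. *Globecom*.
- J. Jia, X. Cao, N. Gong (2021). Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*.
- B. Kim, R. F. Barber (2023). Black-box tests for algorithmic stability. *Inf. Inference*.
- T. Lechner, A. Bie, G. Kamath (2025). On the learnability of distribution classes with adaptive adversaries. *ICML*.
- J. Lei, M. G'Sell, A. Rinaldo, R. Tibshirani, L. Wasserman (2018). Distribution-free predictive inference for regression. *JASA*.
- A. Levine, S. Feizi (2021). Deep partition aggregation. *ICLR*.
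- E. Linder, S. Raskhodnikova, A. Smith, T. Steinke (2025). Privately evaluating untrusted black-box functions. *STOC*.
- Y. Scholten, S. Günnemann (2025). Provably reliable conformal prediction sets in the presence of data poisoning. *ICLR*.
- V. Vovk, A. Gammerman, G. Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- W. Wang, A. Levine, S. Feizi (2022). Lethal dose conjecture on data poisoning. *NeurIPS*.
- J. Wolfowitz (1957). The coding of messages subject to chance errors. *Illinois J. Math.*
- S. Zargarbashi, M. Akhondzadeh, A. Bojchevski (2024). Robust yet efficient conformal prediction sets. *ICML*.
- X. Zhang, B. Zhang, L. He (2026). Split conformal interval length under Huber contamination. arXiv:2610.15458.

## A List of Notations

| Symbol | Description |
|---|---|
| $A,\ m,\ \ell$ | Learner, its training size and its length |
| $\mathcal P(A)$ | Laws on which $A$ has clean coverage at least $1-\alpha$ |
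| $\mathcal D_0,\ \mathcal D_1,\ \mathcal D_2$ | Clean sample, its contaminated version, hidden sample |
| $\mathcal K,\ K,\ p_K$ | Replaced indices, their number, fraction of clean $m$-subsets |
| $\epsilon,\ \Lambda$ | Coverage slack, minimax inflation |
| $H,\ \psi(\eta)$ | $m\log\frac1{1-\delta_1}$ and $(e^\eta-1)/\eta$ |

## B Proofs

Throughout the proofs, $\delta=\delta_1$.

### B.1 Voting Upper Bounds

For an $m$-subset $I\subseteq[n_1]$, let $A_I(x)=A(x;\mathcal D_{1,I})$. Call $I$ *clean* if $I\cap\mathcal K=\emptyset$. A fraction $p_K$ of the subsets are clean. Since $\mathcal K$ is independent of $\mathcal D_0$, every clean $I$ satisfies
$$
\mathbb P\{Y_{\rm new}\in A_I(X_{\rm new})\mid\mathcal K\}\ge1-\alpha.\tag{2}
$$
For probability weights $(w_I)$, define the vote $v(x,y)=\sum_Iw_I\mathbf 1\{y\in A_I(x)\}$. Then $\int v(x,y)\,dy\le\ell$. Let $V$ be uniform on $(0,1)$ and $c>0$. The set $\{y:c\,v(x,y)>V\}$ contains $y$ with probability $\min\{1,c\,v(x,y)\}$, so its expected length is at most $c\ell$.

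**Proof of the upper bound in Theorem 4.1(i).** Use uniform weights and $c=e^H$. Let $v_0\in[0,1]$ be the uniform vote over clean subsets, or zero if there are none. Then $v\ge p_Kv_0$, so
$$
\min\{1,e^Hv\}\ge\min\{1,e^Hp_K\}\,v_0.
$$
By (2), coverage is at least $(1-\alpha)a_{n_1}$, where $a_{n_1}=\mathbb E\min\{1,e^Hp_K\}$. Since $p_K\to e^{-H}$ in probability, $a_{n_1}\to1$.

For large $n_1$, report this set with probability $(1-\alpha-\epsilon)/((1-\alpha)a_{n_1})\le1$, and the empty set otherwise. Coverage is at least $1-\alpha-\epsilon$, and the resulting bound on the length ratio tends to the stated value. ∎

**Proof of Proposition 4.1.** Write $\mathcal D_2=(Z_1,\dots,Z_{n_2})$, and let $Z_{n_2+1}\sim P_2$ be an independent auxiliary point. Put $g_{I,t}=\mathbf 1\{Y_t\in A_I(X_t)\}$. Let $v_t$ be the vote with weights proportional to $\exp(\eta\sum_{s<t}g_{I,s})$. The procedure draws $t$ uniformly from $[n_2+1]$ and reports $\{y:\psi(\eta)v_t(x,y)>V\}$. The length bound follows.

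Let $\Phi_t$ be the average over all $I$ of $\exp(\eta\sum_{s<t}g_{I,s})$, so that $\Phi_1=1$. Since $0\le v_t\le1$,
$$
\log\frac{\Phi_{t+1}}{\Phi_t}=\log\big(1+(e^\eta-1)v_t(Z_t)\big)\le\eta\min\{1,\psi(\eta)v_t(Z_t)\}.
$$
If $p_K>0$, restricting the average to clean subsets and applying Jensen's inequality gives
$$
\log\Phi_{n_2+2}\ge\log p_K+\eta\operatorname*{avg}_{I\text{ clean}}\ \sum_{t=1}^{n_2+1}g_{I,t}.
$$
By (2), $\mathbb E[g_{I,t}\mid\mathcal K]\ge(1-\delta_2)(1-\alpha)$ for clean $I$. Also, $Z_t$ is independent of $(v_t,\mathcal K)$. Sum the first display over $t$ and take conditional expectations. Given $\mathcal K$, the coverage of a fresh $P_2$ point is at least
$$
(1-\delta_2)(1-\alpha)-\min\Big\{1,\frac{\log(1/p_K)}{\eta(n_2+1)}\Big\}.
$$
This is trivial when the minimum equals one, which includes the case $p_K=0$. Finally, $P_2$-coverage is at most $\delta_2$ plus $(1-\delta_2)$ times $P_0$-coverage. Rearranging proves the claim. ∎

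**Proof of Corollary 4.1.** Take $n_1=2m$, $n_2=m$ and $\eta=1$. If $K\le n_1/4$, then
$$
\log\frac1{p_K}=-\sum_{i=0}^{m-1}\log\Big(1-\frac K{n_1-i}\Big)\le\frac{4mK}{n_1}.
$$
Markov's inequality gives $\mathbb P(K>n_1/4)\le4\delta$. The expectation in Proposition 4.1 is therefore at most $8\delta$. ∎

### B.2 Proof of the Lower Bound in Theorem 4.1(i)

**Conventions.** Each minimax lower bound puts a prior on finitely many pairs of a clean law and an adversary. A coverage guarantee holds on average over this prior. We bound the prior-averaged expected length, denoted $\bar\ell$. The procedure's independent randomness is included in every conditioning.

In B.2–B.5, covariates range over a countable set, which we embed in $\mathcal X$. They also record the integer parameters of the construction. On inputs not of the described form, learners return a fixed set of admissible length. *Cell $c$* means $[c,c+1)$.

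A *tag* is a subset $u\subseteq[M]$. Let $\tau$ include each index independently with probability $1-\delta$. Let $\tau_j$ and $\bar\tau_j$ be $\tau$ conditioned on $j\in u$ and on $j\notin u$. Then
$$
(1-\delta)\tau_j+\delta\bar\tau_j=\tau,\qquad\frac{\tau_j(u)}{\tau(u)}=\frac{\mathbf 1\{j\in u\}}{1-\delta}.\tag{3}
$$

**Step 1: the clean laws.** Let $\pi=(\pi_\iota)_{\iota\in[N]}$ be permutations of $\{0,\dots,M\}$. For a tag $u$, define the list of sets
$$
\pi[u]:=\big(\pi_\iota(u\cup\{0\})\big)_{\iota\in[N]}.
$$
Under $P_{\pi,j}$, an *identifier* $\iota$ is uniform on $[N]$, and $u\sim\tau_j$ is independent of it. The covariate is $X=(\iota,u,\pi[u])$, and $Y$ is uniform on cell $\pi_\iota(j)$. The prior makes $j\in[M]$ and the permutations independent and uniform.

**Step 2: the learner.** Fix $\gamma\in(0,\alpha)$, and put
$$
s=(1+\gamma)M(1-\delta)^{m+1},\qquad\theta=\frac{1-\alpha}{1-\gamma}<1.
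$$
At a test covariate with identifier $\iota$, the learner intersects the $\iota$-th sets in the $m$ training lists and the test list. Call the intersection $B$. It outputs $\bigcup_{c\in B}[c,c+\theta)$ if $|B|\le s$, and the empty set otherwise. Its length is at most $\ell=\theta s$.

On clean data, $\pi_\iota(j)\in B$ and $|B|\sim2+\operatorname{Bin}(M-1,(1-\delta)^{m+1})$. Choose $M$ so large that
$$
\mathbb P(|B|>s)\le\gamma,\qquad\tau_j\{|u|<(1-\gamma)(1-\delta)M\}\le\gamma.
$$
The clean coverage is at least $(1-\gamma)\theta=1-\alpha$. Thus every $P_{\pi,j}$ lies in $\mathcal P(A)$, for every $N$.

**Step 3: the adversary.** Let $S$ be the set of identifiers in $\mathcal D_0$. Put $\pi'_\iota=\pi_\iota\circ(0\ j)$ for $\iota\in S$, and $\pi'_\iota=\pi_\iota$ otherwise. At each replaced point, the adversary keeps the identifier and the response, draws a new tag $u\sim\bar\tau_j$, and attaches $\pi'[u]$.

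If $j\in u$, the transposition preserves $u\cup\{0\}$, so $\pi[u]=\pi'[u]$. Every observed point, and also the test point, therefore carries the list $\pi'[u]$. Hence $\mathcal D_1$ is a function of
$$
\mathcal V:=\big(\pi',(\iota_i,u_i,Y_i)_{i\le n_1}\big),
$$
where the $u_i$ are the observed tags.

Condition on $j$. The identifiers are i.i.d. uniform. Given the identifiers, $\pi'$ is uniform. By (3), the tags are i.i.d. from $\tau$, independently of the rest. The responses are conditionally independent, with $Y_i$ uniform on cell $\pi_{\iota_i}(j)=\pi'_{\iota_i}(0)$. This description does not involve $j$. Thus $\mathcal V$ is independent of $j$.

**Step 4: the test point.** Let $(\iota,u)$ be the test identifier and tag. By (3), the posterior of $j$ given $(\mathcal V,\iota,u)$ is uniform on $u$. If $\iota\notin S$, then $Y_{\rm new}$ is conditionally uniform on the $|u|$ distinct cells $\pi'_\iota(k)$, $k\in u$. Taking $N\ge n_1/\gamma$, we obtain
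$$
1-\alpha-\epsilon\le2\gamma+\frac{\bar\ell}{(1-\gamma)(1-\delta)M}.
$$
Therefore
$$
\frac{\bar\ell}{\ell}\ge\frac{(1-\alpha-\epsilon-2\gamma)(1-\gamma)^2}{(1-\alpha)(1+\gamma)}\,(1-\delta)^{-m}.
$$
Let $\gamma\downarrow0$. ∎

### B.3 A Secret-Sharing Construction

Fix integers $M,J\ge2$ and $N\ge1$. Fix laws $(\nu_c)_{c\in\mathbb Z_J}$ on $\mathbb R$, with average $\bar\nu$. A *table* $\sigma$ has entries $\sigma_{kl}(\iota)\in\mathbb Z_J$, for distinct $k,l\in[M]$ and $\iota\in[N]$. Define
$$
h_k(\iota):=\sum_{l\ne k}\sigma_{kl}(\iota),\qquad\sigma[u]:=(\sigma_{kl})_{k\in u,\ l\notin u}.
$$
Under $P_{\sigma,j}$, draw $\iota$ uniformly and $u\sim\tau_j$ independently. Set $X=(\iota,u,\sigma[u])$ and draw $Y\sim\nu_{h_j(\iota)}$. The prior makes $\sigma$ and $j$ independent and uniform. Take $Q_2=P_0$, so the hidden sample is clean.

Let $\zeta_i=\log\frac{d\nu_{h_j(\iota_i)}}{d\bar\nu}(Y_i)$ for the $i$-th hidden point, and put
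$$
\Gamma:=(n_2+1)\log\frac1{1-\delta}+\sum_{i=1}^{n_2}\zeta_i.
$$

**Lemma B.1.**

(a) From $m$ clean points and the test covariate, one can compute $h_j$ except with probability at most $(M-1)(1-\delta)^{m+1}$. The failure event depends only on the tags.

(b) There are an informed adversary, a σ-field $\mathcal F$ containing $(\mathcal D_1,\mathcal D_2,X_{\rm new})$, and an $\mathcal F$-measurable probability vector $(W_c)$ such that $Y_{\rm new}\mid\mathcal F\sim\sum_cW_c\nu_c$. For every $\theta\in\mathbb R$,
$$
\kappa:=\mathbb E\sum_cW_c^2\le\frac1J+\frac{n_1+n_2}{N}+\mathbb P(\Gamma>\theta)+\frac{e^\theta}{M}.\tag{4}
$$

*Proof.* (a) Every clean tag contains $j$. By a union bound, the $m+1$ tags intersect in exactly $\{j\}$ except with the stated probability. In that case $j$ is identified. For each $l\ne j$, some tag omits $l$ and so reveals $\sigma_{jl}$. Summing gives $h_j$.

(b) Let $S$ be the set of identifiers in $\mathcal D_0$. The adversary defines $\sigma'$ by
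$$
\sigma'_{kj}(\iota)=\sigma_{kj}(\iota)+h_j(\iota)-h_k(\iota)\qquad(k\ne j,\ \iota\in S),
$$
leaving all other entries unchanged. At each replaced point it keeps the identifier and response, draws $u\sim\bar\tau_j$, and attaches $\sigma'[u]$.

Let $h'_k$ be the row sums of $\sigma'$. Row $j$ is unchanged, and a tag containing $j$ reveals no entry with second index $j$. Hence $P_{\sigma',j}=P_{\sigma,j}$, and every observed point carries $\sigma'[u]$.

For fixed $(j,S)$, the map $\sigma\mapsto\sigma'$ is a group homomorphism onto the subgroup of tables whose row sums all agree on $S$. So $\sigma'$ is uniform on this subgroup, which does not depend on $j$. The observed tags are i.i.d. from $\tau$, and $Y_i\sim\nu_{h'_1(\iota_i)}$. Thus $\mathcal V=(\sigma',\mathcal D_1)$ is independent of $j$.

Let $\mathcal F$ be generated by $(\mathcal V,\mathcal D_2,X_{\rm new})$. Given $(\mathcal V,j)$, the hidden points and the test point are i.i.d. from $P_{\sigma',j}$. Consider a reference law $R$ under which their identifiers are uniform, their tags follow $\tau$, and the hidden responses follow $\bar\nu$, all independently. By (3), the likelihood ratio of $j=k$ with respect to $R$ is
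$$
L_k=\frac{\mathbf 1\{k\in u_{\rm new}\}}{1-\delta}\prod_{i=1}^{n_2}\frac{\mathbf 1\{k\in u_i\}}{1-\delta}\,\frac{d\nu_{h'_k(\iota_i)}}{d\bar\nu}(Y_i).
$$
The posterior weights are $w_k=L_k/\sum_lL_l$, with $0/0=0$. The claim about $Y_{\rm new}$ holds with
$$
W_c=\sum_kw_k\mathbf 1\{h'_k(\iota_{\rm new})=c\}.
$$

Except with probability at most $(n_1+n_2)/N$, the test identifier differs from all other identifiers. In that case the table entries at $\iota_{\rm new}$ are unmodified and independent of $(w_k)$. Different rows use disjoint entries, so the values $h'_k(\iota_{\rm new})$ are i.i.d. uniform. Therefore
$$
\kappa\le\frac{n_1+n_2}N+\frac1J+\mathbb E\sum_kw_k^2.
$$
Since $w$ is the posterior of $j$, we have $\mathbb E\sum_kw_k^2=\mathbb Ew_j$. Finally, $\log L_j=\Gamma$, and
$$
\mathbb E\big[w_j\mathbf 1\{L_j\le e^\theta\}\big]=\frac1M\sum_k\mathbb E_{\mathcal V}\,\mathbb E_R\big[L_kw_k\mathbf 1\{L_k\le e^\theta\}\big]\le\frac{e^\theta}M.
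$$
This proves (4). ∎

Identify $\mathbb Z_J$ with $\{0,\dots,J-1\}$. For any procedure, the Cauchy–Schwarz inequality gives
$$
\mathbb E\int_{\widehat C(X_{\rm new})\cap[0,J)}W_{\lfloor y\rfloor}\,dy\le\sqrt{\bar\ell\,\kappa}.\tag{5}
$$

### B.4 Proof of Theorem 4.1(ii)

Put $M=1+\lfloor\alpha(1-\delta)^{-m-1}\rfloor$. If $M=1$, the claimed bound is below $1-\alpha-\epsilon$. It then follows by taking $A\equiv[0,1]$ and $Y$ uniform on $[0,1]$, independent of $X$.

Otherwise, let $\nu_c$ be uniform on cell $c$. The learner outputs $[h_j(\iota),h_j(\iota)+1]$ when decoding succeeds, and $[0,1]$ otherwise. It is an interval learner with $\ell=1$. By Lemma B.1(a), its clean coverage is at least $1-\alpha$.

Since $n_2=0$, we may take $\theta=\Gamma=\log\frac1{1-\delta}$ in (4). The left-hand side of (5) is the coverage, so
$$
(1-\alpha-\epsilon)^2\le\bar\ell\,\Big(\frac1J+\frac{n_1}N+\frac1{M(1-\delta)}\Big).
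$$
Let $J,N\to\infty$, and use $M(1-\delta)\ge\alpha(1-\delta)^{-m}$. ∎

### B.5 Proof of Theorem 4.2

**Upper bound.** Apply Proposition 4.1 with a fixed $\eta'>\eta$. For each problem in the sequence, let $n_1\to\infty$. The bound on the coverage loss tends to at most
$$
\frac{1}{1-\delta_2}\Big(\delta_2+\frac H{\eta'(n_2+1)}\Big)=\Big(\frac\eta{\eta'}+o(1)\Big)\epsilon,
$$
which is eventually below $\epsilon$. Thus $\limsup\inf_{n_1}\Lambda\le\psi(\eta')$. Let $\eta'\downarrow\eta$.

**Lower bound, Step 1: parameters.** The hypotheses imply $n_2/H\to\infty$ and $n_2/m\to0$. Fix $\rho\in(0,1)$, and put $g=\eta e^\eta-e^\eta+1>0$. Define
$$
M=\Big\lfloor\frac{e^H}H\Big\rfloor,\qquad J=\Big\lceil\frac{\alpha g\,n_2}{\rho H}\Big\rceil,\qquad a=\frac{e^\eta}J,\qquad q=\frac{\alpha}{1-a(1-1/H)}.
$$
Then $J\to\infty$, $a\to0$ and $q\to\alpha$. Given any $n_1$, take $N=J(n_1+n_2)$.

Let $\nu_c$ have an atom of mass $1-q$ at $-1$. Give it density $qa$ on cell $c$, and density $q(1-a)/(J-1)$ on each other cell in $[0,J)$.

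The learner outputs $\{-1\}$, together with cell $h_j(\iota)$ when decoding succeeds. It has $\ell=1$. Decoding fails with probability at most $1/H$, so its clean coverage is at least
$$
1-q+qa(1-1/H)=1-\alpha.\tag{6}
$$

**Step 2: the hidden sample does not identify $j$.** The $\zeta_i$ are i.i.d. They take the values $0$, $\eta$ and $\log\frac{1-a}{1-1/J}$ with probabilities $1-q$, $qa$ and $q(1-a)$. Hence
$$
\mathbb E\zeta_i=\frac qJ\,(g+o(1)),\qquad\mathbb E\zeta_i^2=O(1/J).
$$
Also $(n_2+1)\log\frac1{1-\delta}=(n_2+1)H/m=o(H)$. It follows that $\mathbb E\Gamma=(\rho+o(1))H$ and $\operatorname{Var}\Gamma=O(H)$.

Take $\theta=(1+\rho)H/2$ in (4). Chebyshev's inequality gives $\mathbb P(\Gamma>\theta)\to0$, and $e^\theta/M\to0$. Thus $\kappa\to0$, uniformly in $n_1$.

**Step 3: the length.** Since $a\ge1/J$, the conditional density of $Y_{\rm new}$ on cell $c$ is at most $(q/J)(1+e^\eta W_c)$. By (5),
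$$
1-\alpha-\epsilon\le1-q+\frac qJ\Big(\bar\ell+e^\eta\sqrt{\bar\ell\kappa}\Big).
$$
Substituting (6) gives
$$
\bar\ell+e^\eta\sqrt{\bar\ell\kappa}\ \ge\ e^\eta\Big(1-\frac1H\Big)-\frac{\epsilon J}q\ \longrightarrow\ e^\eta-\frac g{\rho\eta}.
$$
Since $\kappa\to0$, we obtain $\liminf\inf_{n_1}\Lambda\ge e^\eta-g/(\rho\eta)$. Let $\rho\uparrow1$, and note that $e^\eta-g/\eta=\psi(\eta)$. ∎

### B.6 Proof of Theorem 4.3

**Step 1: the models.** Take $N\ge8n_1$ and $d=rN$, with coordinates $(b,\iota)\in[r]\times[N]$. For $s\in\{\pm1\}^N$, define
$$
x_\iota=\sum_be_{b,\iota},\qquad v_b(s)=\sum_\iota s(\iota)e_{b,\iota}.
$$
A model is indexed by $s_1,\dots,s_r\in\{\pm1\}^N$, and has coefficient vector $\omega=\sum_b2^bv_b(s_b)$.

Put $\bar\delta=\delta/(1-\delta)$, so that $\delta\le\bar\delta\le\alpha/4$. With probability $1-\bar\delta$, the covariate is *ordinary*: it equals $x_\iota$ with $\iota$ uniform. With probability $\bar\delta q_b$, it has *type $b$* and equals $v_b(s_b)$. We take $q_b=1/r$ in case (a), and $q_b=2^b/(2^{r+1}-2)$ in case (b).

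The mean response is $\sum_b2^bs_b(\iota)$ at $x_\iota$, and $2^bN$ at type $b$. The prior on the signs is uniform.

**Step 2: the lower bound.** Let $S$ be the set of identifiers of the ordinary points that are not replaced. For a sign vector $s$, let $s'$ equal $s$ on $S$ and $-s$ elsewhere. Each replacement independently draws $b$ with probability $q_b$. Its covariate is $v_b(s'_b)$, and its response is $2^bN$ plus standard normal noise.

Let $\chi_1,\dots,\chi_r$ be independent uniform signs. Put $t_b=s_b$ if $\chi_b=1$, and $t_b=s'_b$ otherwise. Then $t$ is uniform and independent of $\chi$, the identifiers and the replacement pattern.

An index carries $v_b(s_b)$ with probability $(1-\delta)\bar\delta q_b=\delta q_b$, and carries $v_b(s'_b)$ with the same probability. So, given the ordinary points, each type-$b$ point is independently $v_b(t_b)$ or $v_b(t'_b)$ with equal probability, whatever $\chi_b$ is. The two cases have the same response law. Ordinary responses depend on the signs only through their values on $S$, where $s_b=t_b$. Hence $(t,\mathcal D_1)$ is independent of $\chi$.

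At an ordinary test point with $\iota\notin S$, the mean response is $\sum_b2^b\chi_bt_b(\iota)$. It is conditionally uniform on $2^r$ values spaced four apart. The standard normal density $\varphi$ is unimodal, so $\sum_{k\in\mathbb Z}\varphi(y-4k)\le\varphi(0)+1/4<1$. The conditional density of $Y_{\rm new}$ is therefore at most $2^{-r}$. It follows that
$$
\frac12\le\bar\delta+\frac{n_1}N+2^{-r}\bar\ell\le\frac14+2^{-r}\bar\ell,
$$
which gives $\bar\ell\ge2^{r-2}$.

**Step 3: clean coverage in case (a).** Some type is absent from $m$ clean points with probability at most $re^{-\delta m/r}\le\alpha/4$. Suppose all types occur.

The optimality condition for (1) gives $\widehat\omega=(\lambda m)^{-1}\sum_ig_iX_i$, where $|g_i|\le1/2$ and $2g_i$ is the sign of the $i$-th residual whenever that residual is nonzero. Write
$$
\widehat\omega=\sum_bc_bv_b(s_b)+\omega^\circ,\qquad c_b=\frac1{\lambda m}\sum_{i\text{ of type }b}g_i,
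$$
where $\omega^\circ$ collects the ordinary points. Then $|\langle\omega^\circ,v_b(s_b)\rangle|\le1/(2\lambda)$. The residual of a type-$b$ point is $N(2^b-c_b)+\xi_i-\langle\omega^\circ,v_b(s_b)\rangle$. We claim that
$$
|c_b-2^b|\le\frac{\max_i|\xi_i|+1/(2\lambda)}N.
$$
Otherwise all type-$b$ residuals have the sign of $2^b-c_b$. If that sign is positive, then $c_b\ge1/(2\lambda m)=2^{r+1}>2^b$. If it is negative, then $c_b<0<2^b$. Both cases are contradictory.

At an ordinary test point with a new identifier, the prediction is $\sum_bc_bs_b(\iota)$. Its difference from the mean response tends to zero in probability as $N\to\infty$, uniformly over the family. The miscoverage of $[\mu\pm z]$ is thus at most
$$
\alpha/4+\bar\delta+\mathbb P(|\xi|>z)+o(1)\le3\alpha/4+o(1),
$$
which is below $\alpha$ for large $N$.

**Step 4: clean coverage in case (b).** Say that a vector in $\{0,\pm1\}^d$ has type $b$ if its support is $\{b\}\times[N]$. Let $\operatorname{clip}_a$ be projection onto $[-a,a]$. Define
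$$
\mu(x_\iota;\mathcal D)=\sum_b\operatorname{clip}_{2^b}\Big(\frac L{2m}\sum_{i\text{ of type }b}X_i(b,\iota)\Big),
$$
and set $\mu=0$ at all other covariates. One replacement changes $\mu$ by at most $L/m$, so $\mu$ is $L$-uniformly replacement stable.

For $m\ge m_0(r,\delta,\alpha)$, with probability at least $1-\alpha/4$, every type $b$ has empirical frequency at least $\bar\delta q_b/2\ge\delta2^{b-r-2}$. Each clip then saturates, and $\mu(x_\iota)=\sum_b2^bs_b(\iota)$ for all $\iota$. The miscoverage is at most $3\alpha/4$. ∎

### B.7 Proof of Theorem 4.4

Fix $\mu$ and $P$. We build a contaminated problem, with covariates independent of responses, that reproduces the clean run for $(\mu,P)$.

Partition $\mathcal X$ into uncountable Borel sets $\mathcal X_0$ and $\mathcal X_1$. Choose a nonatomic law $\nu$ on $\mathcal X_0$ and a Borel injection
$$
\operatorname{enc}:[n]\times\mathcal X_0^n\times\mathcal X^{n+1}\to\mathcal X_1.
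$$
Call its values *codewords*. Let $P_0=\nu\otimes P_Y$, and write the clean sample as $(U_i,Y_i)_{i\le n}$.

The adversary draws $X_i$ from the conditional law of $X$ given $Y=Y_i$ under $P$, independently for $i\le n$. It also draws an independent $X_{n+1}\sim P_X$. For $i\in\mathcal K$, it replaces $U_i$ by $\operatorname{enc}(i,U_{1:n},X_{1:n+1})$ and keeps $Y_i$.

Define an algorithm $\mu'$ as follows. If its training set contains no codeword, it returns zero. Otherwise it decodes the first codeword and forms a map $\Psi$. This map sends $U_i$, and any codeword with first entry $i$, to $X_i$. It sends every other covariate to $X_{n+1}$. The algorithm applies $\Psi$ to its training covariates, runs $\mu$, and returns the fitted function composed with $\Psi$.

Compare two runs of the wrapper with the same internal randomness.

- The *simulated* run uses $\mu$, the data $(X_i,Y_i)_{i\le n}\sim P^n$, and the test covariate $X_{n+1}$. It is independent of $\mathcal K$ and of $Y_{\rm new}\sim P_Y$.
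- The *actual* run uses $\mu'$, the contaminated sample, and the test covariate $U_{\rm new}$.

Almost surely, $U_1,\dots,U_n,U_{\rm new}$ are distinct. Hence the two runs receive identical answers for any index set that meets $\mathcal K$. By induction on the queries, they output the same set whenever all index sets of the simulated run meet $\mathcal K$. This event has probability $1-\beta$.

The actual run covers $Y_{\rm new}$ with probability at least $1-\alpha$. The simulated run therefore covers this independent response with probability at least $1-\alpha-\beta$. For the length bound, take $\phi(y)=\mathbb P(y\in\widehat C)$ and apply Fubini's theorem. ∎

### B.8 Proof of Proposition 4.2

Suppose $\mathcal D$ and $\mathcal D'$ differ in at most $k$ positions, and let $j\le3k$. Take a set $S$ attaining $G_j(x,y;\mathcal D')$ and delete those positions. The remaining set has size at least $m-j-k$. Its subsets are subsets of $S$ on which the two datasets agree. Hence $G_{j+k}(\cdot;\mathcal D)\le G_j(\cdot;\mathcal D')$. In particular,
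$$
G_{4k}(\cdot;\mathcal T_0)\le G_{3k}(\cdot;\mathcal T_1)\le G_{2k}(\cdot;\mathcal T_0)\le G_k(\cdot;\mathcal T_1)\le G_0(\cdot;\mathcal T_0).\tag{7}
$$

Changing $k$ entries of a list moves each order statistic by at most $k$ ranks. By (7), $\widehat q\ge q_0$, where $q_0$ is the $r_\alpha$-th smallest clean calibration value of $G_{2k}(\cdot;\mathcal T_0)$. Using (7) again,
$$
\widehat C(x)\supseteq\{y:G_{2k}(x,y;\mathcal T_0)\le q_0\}.
$$
The right-hand side is a split conformal set computed entirely from clean data. It has coverage at least $1-\alpha$ by exchangeability.

Both ends of (7) lie within $\Delta$ of $|y-\mu(x;\mathcal T_0)|$. The rank argument therefore gives $\widehat q\le R_{(r_\alpha+2k)}+\Delta$. Every $y\in\widehat C(x)$ then satisfies $|y-\mu(x;\mathcal T_0)|\le R_{(r_\alpha+2k)}+2\Delta$, which proves the length bound. ∎
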